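# The Price of Flexible Accuracy for Maximum-Margin Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible accuracy, introduced by Bansal, Chunduru, Data and Prabhakaran, lets a differentially private (DP) mechanism answer for a dataset from which a few elements have been dropped. They propose the maximum-margin separator as an application, but their bound on the number of dropped elements is exponential in the dimension $d$.

We determine how many elements must be dropped. We consider separators through the origin, sufficiently large datasets in the unit ball, small output error $\beta$, privacy parameter $\epsilon\le1$, and success probability $3/4$. Let $\kappa=\min\{2,(d+1)/2\}$. Under $\epsilon$-DP the answer is $\Theta(d\beta^{-\kappa}/\epsilon)$ in every dimension. Under $(\epsilon,\delta)$-DP with $0<\delta\le\epsilon\beta^2/d$, it is $\min\{d,\sqrt d/\beta\}\,\beta^{-\kappa}/\epsilon$, up to logarithmic factors in $d/\beta$ and $1/\delta$.

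If the remaining points may also be moved by $\beta$, then dropping $O(d/(\epsilon\beta^2))$ elements suffices for an exact answer. This is optimal under $\epsilon$-DP once $d$ exceeds a constant times $\beta^{-2}\log(1/\beta)$.

## 1 Introduction

Many natural statistics are determined by a handful of extreme records, and so cannot be released accurately under differential privacy. Bansal et al. [BCDP21] addressed this with *flexible accuracy*: an answer is acceptable if it is nearly correct for a slightly distorted input. Their main distortion is dropping elements, and they also consider moving them. In this work we ask how much distortion is necessary for one of their proposed applications.

**Motivating the problem.** The mechanisms of [BCDP21] release a bucketed histogram and evaluate the statistic on it. This covers the maximum-margin separator [BCDP21, Theorem 6 and Remarks 4–5]. However, at resolution $\beta$ the cube $[-1,1]^d$ is cut into $(\sqrt d/\beta)^d$ buckets, and the guarantee allows $\Omega(1/\epsilon)$ dropped elements for each of them.

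A separator has only $d$ parameters, so one might try private convex optimization instead. This gives a halfspace with a good margin on all but a few points. Once those points are dropped, though, the best separator of the remaining data may point somewhere else. Flexible accuracy asks for an answer that is nearly optimal *for the points that are kept*.

### 1.1 Our Contributions

- *Mechanisms:* We give an $\epsilon$-DP mechanism that drops $O(d/(\epsilon\beta^2))$ elements, with improvements for $d\le2$ (Theorem 1). We also give an $(\epsilon,\delta)$-DP mechanism that drops $\tilde O(\sqrt d/(\epsilon\beta^3))$ elements and runs in expected polynomial time (Theorem 2). Neither assumes that the data are separable.

- *Lower bounds for dropping:* We match these bounds up to constants for $\epsilon$-DP, and up to logarithms when $0<\delta\le\epsilon\beta^2/d$ (Theorems 3 and 4). The hard datasets have margin at least $1/2$.

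- *Beyond dropping:* Both general upper bounds hold with no output error if points may be moved by $\beta$. In high dimension the $\epsilon$-DP bound remains optimal (Theorem 5). For $(\epsilon,\delta)$-DP with moves, our bounds leave a gap of about $1/\beta$.

### 1.2 Four Exponents

> **Informal result.** Suppose only dropping is allowed, $\beta$ is small, $\epsilon\le1$, and the dataset is large. The optimal number of dropped elements is $1/\epsilon$ times the entry below. The first row is tight up to constants. The second is tight up to logarithms, for $0<\delta\le\epsilon\beta^2/d$.

| | $d=1$ | $d=2$ | $3\le d\le\beta^{-2}$ | $d\ge\beta^{-2}$ |
|---|---|---|---|---|
| $\epsilon$-DP | $\beta^{-1}$ | $\beta^{-3/2}$ | $d\beta^{-2}$ | $d\beta^{-2}$ |
| $(\epsilon,\delta)$-DP | $\beta^{-1}$ | $\beta^{-3/2}$ | $d\beta^{-2}$ | $\sqrt d\,\beta^{-3}$ |

The histogram approach suggests that the exponent of $1/\beta$ grows linearly with $d$. In fact, if dropping points changes the separator by $\beta$, then the margin rises by $\Omega(\beta^2)$, and this can happen only $O(\beta^{-2})$ times in succession. A space-filling curve produces that many well-separated answers already in dimension three. Our lower bounds hide an independent private estimation problem at each of these steps.

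### 1.3 Related Work and Paper Organization

**Related work.** The only earlier worst-case bound that we know for this task is the exponential one in [BCDP21]. Fang et al. [FDY22] and Linder et al. [LRST25] privately return a number lying between values of a function on large sub-datasets. Afzali et al. [AAS26] extend this to vectors, returning a point in the convex hull of such values. That point need not be near any one of the values. Their bounds are at most logarithmic in the output resolution, whereas our lower bounds are polynomial in it.

Work on private linear and conic programming [HRRU14, CZ26] bounds the number of violated constraints. The private enclosing ball of [MS22] is compared with the optimum of the full dataset. Private large-margin learners [NUZ20, WZW25] bound classification error, and [RBHT12] treats the soft-margin problem. These guarantees do not give closeness to the optimum of the retained points.

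Our first mechanism is an exponential mechanism [MT07]. Its analysis combines an auxiliary random subset, in the style of Edwards and Sokal [ES88], with a volume argument used in [KV06, BST14]. Our second mechanism adapts the perceptron-like update of Mahpud and Sheffet [MS22]. Its privacy proof builds on the idea, from private set cover [GLMRT10], that a record pays only until it is removed. The lower bounds use packing [HT10] and tracing [BUV14, DSSUV15].

**Paper organization.** Section 2 gives the definitions. Sections 3 and 4 state the upper and lower bounds. Section 5 contains the proofs.

## 2 Flexible Accuracy for Separators

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. A labeled example is represented by its feature vector times its $\pm1$ label, so a dataset $\mathbf x$ is a finite multiset in $\mathbb B$.

For nonempty $\mathbf x$, let $f(\mathbf x)$ be the point of least norm in its convex hull. The *margin* is
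$$\operatorname{mar}(\mathbf x)=\|f(\mathbf x)\|=\max_{u\in\mathbb B}\min_{z\in\mathbf x}\langle z,u\rangle .$$
Thus $f(\mathbf x)$ is the unit normal of the maximum-margin separator through the origin, scaled by its margin. It is $0$ if no strict separator exists. We set $\operatorname{mar}(\emptyset)=1$, so that dropping elements never decreases the margin.

We use the standard optimality condition
$$w=f(\mathbf x)\iff w\in\operatorname{conv}(\mathbf x)\ \text{ and }\ \langle z,w\rangle\ge\|w\|^2\ \text{ for all }z\in\mathbf x. \tag{1}$$
Equality holds for every $z$ that has positive weight in a convex combination equal to $f(\mathbf x)$.

**Definition 1 (Accuracy).** A vector $w$ is *$(m,b,\beta)$-valid* for $\mathbf x$ if $\|w-f(\mathbf x')\|\le\beta$ for some nonempty $\mathbf x'$ obtained by dropping at most $m$ elements of $\mathbf x$ and moving each remaining one by at most $b$ in $\mathbb R^d$. A mechanism is *$(m,b,\beta)$-accurate for size $n$* if, on every input of size $n$, its output is valid with probability at least $3/4$.

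For $b=0$ this is $(m/n,\beta,1/4)$-accuracy with respect to $\partial_{\rm drop}$ in [BCDP21]. For $\beta=0$ it implies $(m/n+\eta b,0,1/4)$-accuracy with respect to their drop-and-move distortion $\partial^\eta_{\rm drmv}$.

**Differential privacy.** Neighboring datasets differ by adding or removing one element. A mechanism may depend on the target size $n$, but must be private on inputs of all sizes. If $\mathcal M$ is $(\epsilon,\delta)$-DP and $\mathbf x'$ is obtained by replacing $k$ elements of $\mathbf x$, then group privacy gives
$$\Pr[\mathcal M(\mathbf x)\in E]\le e^{2k\epsilon}\big(\Pr[\mathcal M(\mathbf x')\in E]+\delta/\epsilon\big). \tag{2}$$

Throughout, $0<\epsilon\le1$ and $0<\beta\le\beta_0$ for a small absolute constant $\beta_0$. The letter $C$ denotes a sufficiently large absolute constant, and all implied constants are absolute. We write $\kappa=\min\{2,(d+1)/2\}$ and $\Lambda=\ln(d/\beta)$.

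## 3 Mechanisms

Both mechanisms look for a halfspace that is nearly optimal for the points it contains. For $u\in\mathbb B$ and $t\in\mathbb R$, let
$$\mathbf x[u,t]=\{z\in\mathbf x:\langle z,u\rangle\ge t\},\qquad \operatorname{viol}(u,t)=|\mathbf x|-|\mathbf x[u,t]|.$$
Let $w(u,t)=tu/\|u\|$ if $t>0$ and $u\ne0$, and let $w(u,t)=0$ otherwise.

**Definition 2 (Tight halfspace).** The pair $(u,t)$ is *$(m,\eta)$-tight* if $\operatorname{viol}(u,t)\le m<|\mathbf x|$ and $\operatorname{mar}(\mathbf x[u,t])\le t+\eta$.

**Lemma 1.** If $(u,t)$ is $(m,\eta)$-tight and $\eta\le1/4$, then $w(u,t)$ is both $(m,0,\sqrt{2\eta})$-valid and $(m,4\sqrt\eta,0)$-valid. If $d=1$, it is also $(m,0,\eta)$-valid.

### 3.1 The Tilted Exponential Mechanism

> **Algorithm 1.** *Parameters:* $\epsilon,\lambda>0$.
>
> Sample $(u,t)$ from $\mathbb B\times(-\infty,1]$ with density proportional to $\exp(\lambda t-\epsilon\operatorname{viol}(u,t))$. Return $w(u,t)$.

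**Theorem 1.** For every $\gamma\in(0,1/4]$ there are $\lambda$ and
$$m=O\!\left(\frac{d+\log(1/\gamma)}{\epsilon\beta^2}\right)$$
for which Algorithm 1 has the following guarantees.

- *Privacy:* It is $\epsilon$-DP.
- *Flexible accuracy:* On inputs of size greater than $m$, its output is both $(m,0,\beta)$-valid and $(m,\beta,0)$-valid with probability at least $1-\gamma$.

Moreover, for $d\le2$ there is $m=O(\beta^{-\kappa}/\epsilon)$ such that an $\epsilon$-DP, $(m,0,\beta)$-accurate mechanism exists for every size $n>m$.

We make no claim about the running time of these mechanisms.

**Remark 1.** The mechanisms of [BCDP21] never fail. To match this, take $\gamma=\delta/4$ and replace any invalid output by $f(\mathbf x)$. Each output distribution changes by at most $\gamma$ in total variation, so the result is $(\epsilon,\delta)$-DP among inputs of size greater than $m$. Thus their exponential bound improves to $O((d+\log(1/\delta))/(\epsilon\beta^2))$ with no failure probability.

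### 3.2 The Peeling Perceptron

The second mechanism raises a target margin in small steps. Each round runs a noisy perceptron for a random time and then deletes the current violators. A record that influences many updates is likely to be deleted, so the privacy loss does not grow with the number of rounds.

> **Algorithm 2.** *Parameters:* $\epsilon,\delta,\eta,n$. Set
> $$K=\lceil2/\eta\rceil,\quad q=\tfrac2\epsilon\ln\tfrac2\delta,\quad p=n^{-2},\quad s^2=8q^2/p,\quad \ell=\ln(1+K^2),$$
> $$A=13q\sqrt{d\ell}\,K^{3/2},\quad t_j=j/K,\quad G_j=2j/K^2,\quad \alpha_j=\sqrt{p\ell G_j/(2ds^2)}.$$
>
> 1. Set $X=\mathbf x$ and $u_0=0$.
> 2. For $j=1,\dots,K$, set $w=0$ and repeat the following step until the round ends. Let $V=\{z\in X:2\langle z,w\rangle-\|w\|^2<t_j^2\}$ and toss a coin.
>    - With probability $1-p$, compute $g=\sum_{z\in V}(z-w)+\mathcal N(0,s^2I)$ and replace $w$ by the projection of $w+\alpha_jg$ onto $\mathbb B$.
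>    - With probability $p$, set $D_j=|V|$ and $\hat D_j=\max\{0,D_j+\nu_j\}$, where $\nu_j\sim\mathrm{Lap}(2/\epsilon)$. Set $u_j=w/\|w\|$ (or $0$ if $w=0$), delete $V$ from $X$, and end the round.
> 3. Draw $\theta$ uniformly from $[0,8A]$. Let $J$ be the first $j$ with $\hat D_1+\dots+\hat D_j>\theta$, or $K+1$ if there is none. Return $w(u_{J-1},t_{J-1})$.

**Theorem 2.** Let $0<\delta\le1/2$ and $\eta=\beta^2/16$. There is
$$m=O\!\left(\frac{\sqrt{d\log(1/\beta)}\,\log(1/\delta)}{\epsilon\beta^3}\right)$$
such that, for every $n>m$, Algorithm 2 is $(\epsilon,\delta)$-DP and is both $(m,0,\beta)$-accurate and $(m,\beta,0)$-accurate for size $n$. On such inputs it uses $O(n^3d/\beta^2)$ arithmetic and sampling operations in expectation.

## 4 Lower Bounds

We say that a task *requires $M$ drops* if, for every $n\ge M$, no mechanism achieves it for size $n$ with $m<M$. All three bounds hold even if accuracy is required only on inputs of margin at least $1/2$.

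**Theorem 3.** In every dimension, $(m,0,\beta)$-accuracy requires $\Omega(d\beta^{-\kappa}/\epsilon)$ drops under $\epsilon$-DP. It requires $\Omega(\beta^{-\kappa}/\epsilon)$ drops under $(\epsilon,\delta)$-DP with $\delta\le\epsilon\beta^2$.

**Theorem 4.** Let $d\ge C\Lambda$, $\delta\le\epsilon\beta^2/d$ and $0\le b\le\beta$. Under $(\epsilon,\delta)$-DP, the number of drops required for $(m,b,\beta)$-accuracy is
$$\Omega\!\left(\frac{1}{\epsilon(\beta^2+b)}\min\Big\{\frac d\Lambda,\ \frac1\beta\sqrt{\frac d\Lambda}\Big\}\right).$$

**Theorem 5.** Let $d\ge C\beta^{-2}\ln(1/\beta)$. Under $\epsilon$-DP, $(m,\beta,\beta)$-accuracy requires $\Omega(d/(\epsilon\beta^2))$ drops.

**Corollary 1.** Let $n\ge Cd\beta^{-\kappa}/\epsilon$, and let $m^\star$ be the least $m$ for which a private $(m,0,\beta)$-accurate mechanism for size $n$ exists. Under $\epsilon$-DP,
$$m^\star=\Theta(d\beta^{-\kappa}/\epsilon).$$
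Under $(\epsilon,\delta)$-DP with $0<\delta\le\epsilon\beta^2/d$, writing $M=\min\{d,\sqrt d/\beta\}\beta^{-\kappa}/\epsilon$,
$$\Omega(M/\Lambda)\le m^\star\le O\big(M\sqrt{\log(1/\beta)}\,\log(1/\delta)\big).$$

The upper bounds are Theorems 1 and 2, and the first lower bound is Theorem 3. The second lower bound follows from Theorem 4 with $b=0$ when $d\ge C\Lambda$, and from Theorem 3 otherwise.

## 5 Proofs

### 5.1 Proof of Lemma 1 – Tight Halfspaces

Write $\mathbf y=\mathbf x[u,t]$, $v=f(\mathbf y)$ and $w=w(u,t)$. If $t\le0$, then $w=0$ and $\|v\|\le\eta$. Translating $\mathbf y$ by $-v$ puts $0$ in its convex hull, so all the claims hold.

Suppose $t>0$. Since $\mathbf y$ is nonempty, $u\neq0$. With $e=u/\|u\|$, every $z\in\mathbf y$ has $\langle z,e\rangle\ge t$, and hence so does $v$. Therefore
$$t\le\langle v,e\rangle\le t+\eta,\qquad \|v-w\|^2\le\|v\|^2-t^2\le2\eta. \tag{3}$$
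The second inequality gives $(m,0,\sqrt{2\eta})$-validity, and the first gives the claim for $d=1$.

For exactness, write $v$ as the mean of a distribution on $\mathbf y$. The slack $s_z=\langle z,e\rangle-t$ is nonnegative and has mean at most $\eta$. So the set $S=\{z:s_z\le\sqrt\eta\}$ has probability at least $1-\sqrt\eta$, and the conditional mean $v_S$ on it is within $2\sqrt\eta$ of $v$.

Let $h$ be the component of $v_S$ orthogonal to $e$. By (3), $\|h\|\le(2+\sqrt2)\sqrt\eta$. Move every point by $-h$, and move each $z\in S$ by a further $-s_ze$. The two displacements are orthogonal, so no point moves more than $4\sqrt\eta$. The new points satisfy $\langle z,e\rangle\ge t$, and their hull contains $te=w$. By (1), their separator is exactly $w$. $\square$

### 5.2 Proof of Theorem 1 – The Tilted Exponential Mechanism

**Differential privacy.** Adding an element multiplies the unnormalized density pointwise by a factor in $[e^{-\epsilon},1]$. The normalizing constant changes by a factor in the same range, so the mechanism is $\epsilon$-DP.

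**Flexible accuracy.** We prove a stronger statement, which the planar case will need.

**Lemma 2.** Let $\lambda=\frac2\eta\big((d+1)\ln2+\ln\frac4\gamma\big)$ and $m_0=\frac1\epsilon\big(2\lambda+\ln\frac2\gamma\big)$. With probability at least $1-\gamma$, we have $\operatorname{viol}(u,t)\le m_0$ and
$$\operatorname{mar}(\mathbf x[u,t]\setminus R)\le t+\eta\quad\text{for every }R\text{ with }|R|\le1/(2\epsilon). \tag{4}$$

*Proof.* Nothing is violated when $t\le-1$, so the normalizing constant is at least $\operatorname{vol}(\mathbb B)e^{-\lambda}/\lambda$. The pairs with $\operatorname{viol}>m_0$ have unnormalized mass at most $\operatorname{vol}(\mathbb B)e^{\lambda-\epsilon m_0}/\lambda$. Their probability is therefore at most $\gamma/2$.

Treat repeated elements as distinct. Given $(u,t)$, form $S$ by keeping each element of $\mathbf x[u,t]$ independently with probability $1-e^{-\epsilon}$. The joint density of $(u,t,S)$ is proportional to
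$$e^{\lambda t}\,(1-e^{-\epsilon})^{|S|}\,e^{-\epsilon(|\mathbf x|-|S|)}\,\mathbf 1\{S\subseteq\mathbf x[u,t]\}.$$
The violation count has cancelled. Conditioned on $S$, the pair $(u,t)$ has density proportional to $e^{\lambda t}$ on the convex set
$$P_S=\{(u,t)\in\mathbb B\times(-\infty,1]:\langle z,u\rangle\ge t\text{ for all }z\in S\}.$$

The largest value of $t$ on $P_S$ is $\operatorname{mar}(S)$. Put $Y=\operatorname{mar}(S)-t$. Contracting by a factor $1/2$ towards a point with $Y=0$ maps $P_S$ into itself and halves $Y$. Hence
$$\int_{P_S}e^{-\lambda Y/2}\le2^{d+1}\int_{P_S}e^{-\lambda Y}.$$
That is, $\mathbb E[e^{\lambda Y/2}\mid S]\le2^{d+1}$. Markov's inequality gives $\Pr[Y>\eta]\le\gamma/4$.

Suppose $(u,t)$ fails (4), with witness $R$. Then $S$ avoids $R$ with probability at least $e^{-1/2}>1/2$, and in that case $Y>\eta$. So (4) fails with probability at most $\gamma/2$. $\square$

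Taking $R=\emptyset$ and $\eta=\beta^2/16$, Lemmas 1 and 2 prove the main assertion. For $d=1$, take $\eta=\beta$ and $\gamma=1/4$.

**The plane.** Let $k=\lceil3/\sqrt\beta\rceil$ and $m_1=\lceil6k/\epsilon\rceil$. Sample $(u,t)$ as in Lemma 2 with $\eta=\beta$, $\gamma=1/8$ and privacy parameter $1/(2m_1)\le\epsilon/2$. Then $m_0=O(m_1/\beta)$, and we set $m=m_0+m_1=O(\beta^{-3/2}/\epsilon)$.

If $w(u,t)=0$, return $0$, which is valid on the event of Lemma 2. Otherwise, on that event, the calculation in (3) applies to $\mathbf x[u,t]\setminus R$ for every $|R|\le m_1$. All of the corresponding separators lie in one $\beta\times2\sqrt{2\beta}$ rectangle determined by $(u,t)$. Cover this rectangle by $k$ squares of side $\beta$.

We choose a square using a deletion score of the kind used in [FDY22, LRST25]. For a square $Q$, let $c_Q$ be the least number of elements whose removal from $\mathbf x$ leaves no sub-multiset $\mathbf y$ with $|\mathbf y|\ge n-m$ and $f(\mathbf y)\in Q$. Adding an element increases $c_Q$ by $0$ or $1$. So choosing $Q$ with probability proportional to $e^{\epsilon c_Q/2}$ is $\epsilon/2$-DP. We return its center, which is valid whenever $c_Q>0$.

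On the event of Lemma 2 we have $\sum_Qc_Q>m_1$. Otherwise, let $R$ be the union of the $k$ minimum removal sets. Then $\mathbf x[u,t]\setminus R$ has at least $n-m$ elements and its separator lies in one of the squares, a contradiction.

By convexity, $\sum_Qe^{\epsilon c_Q/2}\ge ke^3$. A square with $c_Q=0$ is therefore chosen with probability at most $e^{-3}<1/8$. The two stages together are $\epsilon$-DP and succeed with probability at least $3/4$. $\square$

### 5.3 Proof of Theorem 2 – The Peeling Perceptron

A round takes $n^2$ steps in expectation, each costing $O(nd)$. This gives the running time.

**Differential privacy.** Consider the transcript of all coin tosses, vectors $g$ and values $D_j+\nu_j$. The output is a post-processing of it. The current iterate is determined by the earlier transcript. Whether a record lies in $X$ or $V$ is determined by that record and the earlier transcript.

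Fix neighbors differing in a record $z$. Let $P,Q$ be their transcript distributions, in either order, and let $Z$ be the likelihood ratio $dP/dQ$ of the transcript so far. Call $z$ *alive* if the run containing it would not yet have deleted it.

A step leaves $Z$ unchanged unless $z$ is alive and a violator. In that case there are two possibilities.

- With probability $1-p$, the step releases a Gaussian whose mean differs by at most $2$ between the runs. Under $P$, this multiplies $Z^q$ by a factor with expectation at most $\exp(2q(q+1)/s^2)\le e^{p/2}$.
- With probability $p$, it releases a Laplace count. This multiplies $Z^q$ by at most $e^{q\epsilon/2}$, and $z$ is deleted.

Let $H=2e^{q\epsilon/2}$ while $z$ is alive, and $H=1$ afterwards. Since $(1-p)e^{p/2}\le1-p/2$, we have
$$(1-p)e^{p/2}\cdot2e^{q\epsilon/2}+p\,e^{q\epsilon/2}\le2e^{q\epsilon/2}.$$
So $HZ^q$ is a nonnegative supermartingale under $P$. The run ends almost surely, so its final likelihood ratio satisfies $\mathbb E_PZ^q\le2e^{q\epsilon/2}$. Thus $P[Z>e^\epsilon]\le2e^{-q\epsilon/2}=\delta$, which gives $(\epsilon,\delta)$-DP.

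**Flexible accuracy.** Call round $j$ *easy* if $\operatorname{mar}(X)\ge t_j+1/K$ at its start.

**Claim 1.** Conditioned on any history that makes round $j$ easy, $\mathbb ED_j\le8q\sqrt{d\ell/G_j}$.

*Proof.* We may assume $X\neq\emptyset$. Let $w^*=f(X)$ and $\Phi(w)=G_j+\|w-w^*\|^2$. By (1), every $z\in X$ satisfies
$$2\langle z,w^*\rangle-\|w^*\|^2\ge\|w^*\|^2\ge t_j^2+G_j.$$
So for $z\in V$,
$$2\langle z-w,w^*-w\rangle=\big(2\langle z,w^*\rangle-\|w^*\|^2\big)-\big(2\langle z,w\rangle-\|w\|^2\big)+\|w-w^*\|^2\ge\Phi(w).$$

Also $\mathbb E\|g\|^2\le4n^2+ds^2\le2ds^2$, and projection does not increase the distance to $w^*$. The next iterate $w'$ therefore satisfies
$$\mathbb E[\Phi(w')\mid w]\le(1-\alpha_j|V|)\Phi(w)+2\alpha_j^2ds^2.$$
Using $\ln y\le y-1$ and $\Phi\ge G_j$, we get
$$\alpha_j|V|\le\ln\Phi(w)-\mathbb E[\ln\Phi(w')\mid w]+2\alpha_j^2ds^2/G_j. \tag{5}$$

Let $w_0,w_1,\dots$ be the iterates that would arise if the round never ended. The round ends at $w_i$ with probability $p(1-p)^i$, independently of this sequence. The numbers $\phi_i=\mathbb E\ln(\Phi(w_i)/G_j)$ are nonnegative and bounded, and $\phi_0\le\ell$. Hence
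$$\sum_{i\ge0}p(1-p)^i(\phi_i-\phi_{i+1})\le p\phi_0\le p\ell.$$
Averaging (5) gives $\mathbb ED_j\le p\ell/\alpha_j+2\alpha_jds^2/G_j=8q\sqrt{d\ell/G_j}$. $\square$

We have $\sum_{j\le K}j^{-1/2}\le2\sqrt K$ and $\mathbb E|\nu_j|=2/\epsilon\le q$. So Claim 1 yields
$$\mathbb E\sum_{j\text{ easy}}\hat D_j\le12q\sqrt{d\ell}\,K^{3/2}+Kq\le A.$$
Given the whole run, $\Pr[J=j]\le\hat D_j/(8A)$ for $j\le K$. Thus $J$ is an easy round with probability at most $1/8$. By Markov's inequality, $\sum_j|\nu_j|>A$ also has probability at most $1/8$. Suppose that neither event occurs.

A survivor of round $j$ satisfies $2\langle z,w\rangle\ge t_j^2+\|w\|^2$ for that round's last iterate. This forces $w\ne0$ and $\langle z,u_j\rangle\ge t_j$. So the set $X$ left after round $J-1$ is contained in $\mathbf x[u_{J-1},t_{J-1}]$; for $J=1$ this is trivial. It follows that
$$\operatorname{viol}(u_{J-1},t_{J-1})\le\sum_{j<J}D_j\le\theta+\sum_j|\nu_j|\le9A.$$

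If $J\le K$, then round $J$ is not easy, so
$$\operatorname{mar}(\mathbf x[u_{J-1},t_{J-1}])\le\operatorname{mar}(X)<t_{J-1}+2/K\le t_{J-1}+\eta.$$
If $J=K+1$, the margin condition holds because $t_K=1$. The selected pair is therefore $(9A,\eta)$-tight, and Lemma 1 applies with $m=9A$. $\square$

### 5.4 Proof of Theorem 3 – Staircases

A *$(K,Q)$-staircase* is a sequence of sets $A_1,\dots,A_K\subset\mathbb B$, each of size $Q$, with two properties:

- All $KQ$ points have norm at least $1/2$ and are pairwise more than $2\beta$ apart.
- We have $\langle a'-a,a\rangle\ge0$ whenever $a\in A_j$, $a'\in A_l$ and $j<l$.

**Lemma 3.** Suppose a $(K,Q)$-staircase exists with $Q\ge32$, and $\delta\le\epsilon/(KQ)$. Then $(m,0,\beta)$-accuracy under $(\epsilon,\delta)$-DP requires $(K-1)L$ drops, where $L=\lfloor\ln(Q/4)/(2\epsilon)\rfloor$.

*Proof.* For each $j<K$, choose $a_j\in A_j$ uniformly and independently, and put $L$ copies of it in $\mathbf x$. Pad to size $n$ with a fixed point of $A_K$.

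After fewer than $(K-1)L$ drops, some $a_j$ survives. By (1), the separator is then the surviving $a_j$ of least index. Writing $B(a)$ for the closed ball of radius $\beta$ around $a$, accuracy gives
$$\sum_{j<K}\Pr[\mathcal M(\mathbf x)\in B(a_j)]\ge3/4.$$

Let $a_j'$ be an independent copy of $a_j$. Exchanging the two and applying (2),
$$\Pr[\mathcal M(\mathbf x)\in B(a_j)]\le e^{2L\epsilon}\big(\Pr[\mathcal M(\mathbf x)\in B(a'_j)]+\delta/\epsilon\big).$$
All $KQ$ balls are disjoint, so the probabilities on the right sum to at most $1/Q$. We obtain $3/4\le(Q/4)(1/Q+K\delta/\epsilon)\le1/2$, a contradiction. $\square$

**Constructing staircases.** Put $\zeta=5\beta$. For $r\in[1/2,1]$ and $h\in\mathbb R^{d-1}$ with $\|h\|\le1/2$, define the point $a=r\,e(h)$, where $e(h)=(\sqrt{1-\|h\|^2},h)$. On this domain,
$$\|h-h'\|^2\le\|e(h)-e(h')\|^2\le2\|h-h'\|^2.$$
Consequently,
$$\|a-a'\|^2\ge(r-r')^2+\tfrac14\|h-h'\|^2,\qquad\langle a'-a,a\rangle\ge r\,(r'-r-\|h-h'\|^2).$$
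It therefore suffices to ensure two conditions:

- (i) Distinct pairs $(r,h)$ differ by at least $\zeta$ in $r$ or in $h$.
- (ii) We have $r'-r\ge\|h-h'\|^2$ whenever $(r',h')$ comes later than $(r,h)$.

*Dimension one.* Take $r=1/2+i\zeta$ for $0\le i\le1/(2\zeta)$.

*Dimension two.* Let $k=\lfloor\zeta^{-1/2}\rfloor$. For $0\le i<\lfloor1/(4\zeta)\rfloor$ and $0\le l<k$, in lexicographic order, take
$$r=1/2+2i\zeta+l\zeta/k,\qquad h=l\zeta.$$
For the same $i$, we have $h'-h\ge\zeta$ and $r'-r=(l'-l)\zeta/k\ge(l'-l)^2\zeta^2$. For different $i$, we have $r'-r\ge\zeta\ge k^2\zeta^2$. Both conditions follow.

*Dimension at least three.* Let $k$ be maximal with $36\cdot4^k\zeta^2\le1/2$. Let $H(0),\dots,H(4^k-1)$ be the Hilbert ordering [Hil91] of $\{0,\dots,2^k-1\}^2$. In this ordering consecutive cells share a side, and each aligned block of $4^s$ indices fills a dyadic square of side $2^s$.

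For $i\ne l$, take the least $s\ge0$ with $4^s\ge|i-l|$. The two indices lie in equal or consecutive blocks, so
$$\|H(i)-H(l)\|^2\le5\cdot4^s\le20|i-l|.$$
Take
$$r=1/2+36i\zeta^2,\qquad h=(\zeta H(i),y),$$
where $y\in\mathbb R^{d-3}$ and $\|y\|\le2\zeta$. Then $\|h\|\le1/6+2\zeta\le1/2$. Both conditions hold between different indices $i$, whatever the vectors $y$ are.

*Forming the sets.* If $d\ge8$, the volume bound gives $2^{d-3}$ choices of $y$ at mutual distance at least $\zeta$. Let each index $i$ contribute one set, containing all these choices. If $d<8$, take $y=0$ where applicable and group the sequence into blocks of 32.

In all cases $K=\Omega(\beta^{-\kappa})$, $32K\le\beta^{-2}$ and $Q=\max\{32,2^{d-3}\}$. Lemma 3 with $\delta=0$ proves the first assertion. Keeping only 32 points of each set proves the second. $\square$

### 5.5 Proof of Theorem 4 – Tracing Across Layers

Put $D=d-1$. A *layered dataset with spacing $\Delta$* consists of copies of points $z_i=(r_{j(i)},y_i)\in\mathbb R\times\mathbb R^D$, padded to size $n$ with copies of $(1,0)$. Here $\|y_i\|\le1/5$, and layer $j$ has height $r_j=1/2+j\Delta\le3/4$. Such a dataset has margin at least $1/2$.

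After distortion, the separator may mix points from many layers. The next lemma controls this mixing.

**Lemma 4.** Let $b\le\min\{1/100,\Delta/25\}$. Drop elements from a layered dataset, keeping at least one non-padding element, and move the rest by at most $b$. Let $(a,v)$ be the resulting separator. Then there are a probability vector $(p_i)$ and a layer $j_0$ such that:

1. $\|v-\sum_ip_iy_i\|\le b$;
2. $|\langle y_i,v\rangle|\ge\Delta/5$ for every $i$ outside layer $j_0$ with $p_i>0$.

*Proof.* Write $w=(a,v)$ as a convex combination of the moved points. Then $a\ge0.49$ and $\|v\|\le0.21$. A surviving non-padding point shows that $a\le\|w\|\le0.79$.

A moved padding point has inner product with $w$ at least $a-b>0.79a+0.21^2\ge\|w\|^2$. By the equality condition after (1), it has weight zero. Let $p_i$ be the total weight on copies of $z_i$. This gives the first property.

Put $\theta=\|w\|^2/a$. If $p_i>0$, the equality condition gives
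$$|\langle y_i,v\rangle-a(\theta-r_{j(i)})|\le b.$$
Let $j_0$ be a layer whose height is closest to $\theta$. Every other height is at least $\Delta/2$ away from $\theta$, and $0.49\Delta/2-b\ge\Delta/5$. $\square$

We also use the following consequence of [DS01, Theorem II.13].

**Fact 1.** If $s\le D/16$, a $D\times s$ matrix with independent $\mathcal N(0,1/D)$ entries has all its singular values in $[1/2,2]$, except with probability at most $2e^{-D/32}$.

**The hard distribution.** Set
$$\rho=100\beta,\qquad\Delta=25(\rho^2+b),\qquad K=\lfloor1/(4\Delta)\rfloor,$$
$$\psi=\sqrt{128\Lambda/D},\qquad\sigma=\tfrac1{20}\min\{1,\rho/\psi\},\qquad L=\lfloor\sigma/(20\rho\psi)\rfloor.$$
The hypotheses give $\psi,\rho\le1/20$. Hence $\sigma\ge\rho$, $L\ge1$, and
$$\max\{L,\sigma^2/\rho^2\}\le1/(400\psi^2). \tag{6}$$

There are $K$ layers with $L$ indices each. Independently draw $\mu_j\sim\mathcal N(0,\rho^2I/D)$ for each layer and $g_i\sim\mathcal N(0,\sigma^2I/D)$ for each index. Set $y_i=\mu_{j(i)}+g_i$.

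The dataset contains $k=\lfloor1/\epsilon\rfloor$ copies of each $z_i$, with $y_i$ clipped to norm $1/5$ if necessary. The number $KLk$ has the order claimed in the theorem. Suppose that a private and accurate mechanism has $m<KLk\le n$.

There are $N=K(L+1)\le10^{-6}d/\beta^2\le e^{2\Lambda}$ normalized vectors $\mu_j/\rho$ and $g_i/\sigma$. Let $\mathcal E$ be the event that every matrix formed from at most $s_0=\lfloor\psi^{-2}\rfloor$ of them has singular values in $[1/2,2]$. By Fact 1 and a union bound,
$$\Pr[\mathcal E^c]\le2N^{s_0}e^{-D/32}\le2e^{-D/64}\le0.1.$$
On $\mathcal E$ we have $\|y_i\|\le4\sigma\le1/5$, so nothing is clipped.

Let $\hat v$ be the last $D$ coordinates of the output. Let $\hat u=\hat v/\|\hat v\|$, or $0$ if $\hat v=0$.

**Claim 2.** On $\mathcal E$, a valid output satisfies $\langle y_i,\hat u\rangle>\rho/4$ for some $i$.

*Proof.* Apply Lemma 4 to a dataset witnessing validity, and put $\bar v=\sum_ip_iy_i$. We first show that $\|\bar v\|\ge\rho/3$. This is immediate if $\|v\|>\rho$, so assume $\|v\|\le\rho$.

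Let $S$ be the set of indices outside layer $j_0$ with $p_i>0$. For $i\in S$,
$$|\langle g_i,v\rangle|\ge\Delta/5-\|\mu_{j(i)}\|\,\|v\|\ge2\rho^2.$$
For any $S'\subseteq S$ with $|S'|\le s_0$, the upper singular value bound gives
$$4\rho^4|S'|\le\sum_{i\in S'}\langle g_i,v\rangle^2\le4\sigma^2\rho^2.$$
Since $\sigma^2/\rho^2<s_0$ by (6), it follows that $|S|\le\sigma^2/\rho^2$.

Thus $\bar v$ involves at most $2(L+|S|)\le s_0$ of the normalized vectors. Let $\pi$ be the total weight of layer $j_0$. The lower singular value bound and Cauchy–Schwarz give
$$\|\bar v\|^2\ge\frac14\Big(\rho^2\pi^2+\sigma^2\sum_{i\in S}p_i^2\Big)\ge\frac{\rho^2}4\big(\pi^2+(1-\pi)^2\big)\ge\frac{\rho^2}8.$$
So $\|\bar v\|\ge\rho/3$ in both cases.

Finally, $\|\hat v-\bar v\|\le2\beta$, so $\langle\bar v,\hat u\rangle\ge\|\bar v\|-4\beta>\rho/4$. As $\bar v$ is a convex combination of the $y_i$, the claim follows. $\square$

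**Claim 3.** With probability at least $0.9$, we have $\langle y_i,\hat u\rangle\le\rho/5$ for all $i$.

*Proof.* Resampling $g_i$ replaces $k$ elements and makes the output independent of the original $g_i$. By (2) and the Gaussian tail bound,
$$\Pr[\langle g_i,\hat u\rangle>\sigma\psi]\le e^2(e^{-64\Lambda}+\delta/\epsilon).$$

Next, define
$$\xi_j=\mu_j-\frac{\rho^2}{\sigma^2}\sum_{i:\,j(i)=j}g_i.$$
This vector is jointly Gaussian with the $y_i$ and uncorrelated with each of them. It is therefore independent of the dataset and of $\hat u$. Its coordinates have variance $(\rho^2+L\rho^4/\sigma^2)/D$, so
$$\Pr\big[\langle\xi_j,\hat u\rangle>\psi(\rho+L\rho^2/\sigma)\big]\le e^{-64\Lambda}.$$

The union of these $N$ events has probability at most $Ne^2(e^{-64\Lambda}+\beta^2/d)<0.1$. Outside this union, expanding $y_i=g_i+\mu_{j(i)}$ in terms of $\xi_{j(i)}$ gives
$$\langle y_i,\hat u\rangle\le\sigma\psi+\rho\psi+\frac{2L\rho^2\psi}\sigma\le\frac\rho{20}+\frac\rho{20}+\frac\rho{10}=\frac\rho5.\qquad\square$$

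The event that $\mathcal E$ holds and the output is valid has probability at least $0.9\cdot3/4$. By Claims 2 and 3 it has probability at most $0.1$, a contradiction. $\square$

### 5.6 Proof of Theorem 5 – Dropping and Moving

Use a layered dataset with $\Delta=25\beta$, having $K=\lfloor1/(100\beta)\rfloor$ layers of $K$ indices each. Draw $g_i\sim\mathcal N(0,I/D)$ independently and let $y_i=g_i/10$, clipped as before. Give each point multiplicity $k=\lfloor D/(50\epsilon)\rfloor$. Then $K^2k=\Omega(d/(\epsilon\beta^2))$. Suppose that a private and accurate mechanism has $m<K^2k\le n$.

Let $\mathcal E$ be the event that the matrix of all the $g_i$ has singular values in $[1/2,2]$, and that $|\langle g_i,g_l\rangle|\le\beta\|g_l\|$ for all $i\ne l$. By the hypothesis on $d$,
$$\Pr[\mathcal E^c]\le2e^{-D/32}+2K^4e^{-D\beta^2/2}\le0.1.$$
Assume that $\mathcal E$ holds, so nothing is clipped, and that the output is valid. Apply Lemma 4 with $b=\beta$.

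**Some point has large weight.** We claim that $p_i\ge100\beta$ for some $i$. If all the weight lies in layer $j_0$, this holds because that layer has $K$ indices. Otherwise some $i$ satisfies
$$5\beta\le|\langle y_i,v\rangle|\le p_i\|y_i\|^2+\max_{l\ne i}|\langle y_i,y_l\rangle|+\beta\|y_i\|\le p_i/25+\beta,$$
which again gives $p_i\ge100\beta$.

**That point is revealed.** For each $i$, let $\Pi_i$ be the projection onto the orthogonal complement of the span of $\{g_l:l\ne i\}$. Let $\hat v$ be the last $D$ coordinates of the output. Let $\hat u_i$ be the unit vector along $\Pi_i\hat v$, or $0$ if this vector vanishes.

The lower singular value bound gives $\|\Pi_ig_i\|\ge1/2$. For the index of large weight,
$$\|p_i\Pi_iy_i\|\ge5\beta,\qquad\|\Pi_i\hat v-p_i\Pi_iy_i\|\le2\beta.$$
So the angle between $\hat u_i$ and $\Pi_ig_i$ has cosine at least $\sqrt{21}/5$. Hence $\langle g_i,\hat u_i\rangle\ge2/5$, and such an index exists with probability at least $0.9\cdot3/4$.

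On the other hand, $\hat u_i$ depends only on the output and the vectors $g_l$ with $l\ne i$. Resampling $g_i$ and applying (2) with $\delta=0$ gives, for each fixed $i$,
$$\Pr[\langle g_i,\hat u_i\rangle\ge2/5]\le e^{2k\epsilon}e^{-2D/25}\le e^{-D/25}.$$
The sum over the $K^2$ indices is less than $0.1$, a contradiction. $\square$
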